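\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bt}{{\bar\tau}}
\newcommand{\hh}{\mathfrak h}
\newcommand{\sa}{\mathsf a}

\title{Portfolio delegation under random default:\\ existence, uniqueness and regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the contracting problem of Gennaro and Mastrolia, in which an investor hires a manager with exponential utility in a market that closes at a default time. Their verification theorem assumes a smooth solution of a Hamilton--Jacobi--Bellman (HJB) equation, and they leave uniqueness open when the default intensity explodes at maturity. We suppose that the investor has bounded absolute risk aversion, and that the convex constraint set is bounded or the tracking penalty is positive. When prices are contractible, we show that an optimal contract exists in a non-Markovian market, with no integrability of the intensity at maturity. In a Markovian market with Lipschitz coefficients, we prove a comparison principle for every continuous intensity, among functions with bounded certainty equivalent. The value is the unique viscosity solution once the default term of the equation is corrected, and uniqueness also holds for the original equation. For continuous deterministic coefficients the solution is classical, provided that the market coefficients are constant, or the penalty is positive, or the investor's risk aversion is bounded away from zero. For constant market coefficients, classical solvability extends to contracts that are not indexed on prices.
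\end{abstract}

\noindent\textbf{Keywords:} Principal-Agent problem, random horizon, singular intensity, comparison principle, classical solution.

\section{Introduction}

An investor who entrusts her wealth to a fund manager seldom knows how long the mandate will last. A market may collapse, or the holder of an insurance policy may die. Gennaro and Mastrolia \cite{GM} model this by a principal-agent problem that stops at the earlier of a maturity $T$ and a default time $\tau$ with intensity $\lambda$. They distinguish two situations.
\begin{itemize}
\item \textbf{Unbounded default.} The market may survive until $T$, and $\lambda$ is integrable.
\item \textbf{Bounded default.} The market closes before $T$ almost surely, and $\lambda$ is not integrable at $T$.
\end{itemize}
Their main result \cite[Section 3.2]{GM} describes an optimal contract in a Markovian market, \emph{provided} that an HJB equation has a smooth solution. They do not prove that such a solution, or an optimal contract, exists. They also leave open the uniqueness of viscosity solutions in the bounded case. Their subsequent work on second-order BSDEs excludes this case \cite[Remark 2.7]{GM2}.

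The contracts of \cite{GM} come from Cvitani\'c, Possama\"i and Touzi \cite{CPT17,CPT18}; see \cite{CH,CHPT} for their interpretation as forcing contracts. Several related problems have been solved. Martin and Villeneuve \cite{MV} treat a shutdown with bounded deterministic intensity and two exponential utilities. An exploding intensity is handled in \cite{JMPR} for a single investor with exponential utility. Without default, Huang and Touzi \cite{HT} reduce the principal's problem to a BSDE when the agent is risk neutral or both utilities are exponential. Kr\v sek and Possama\"i \cite{KP} obtain optimal randomised contracts, and \cite{BDV} solves a model with limited liability. None of these results covers a risk-averse manager, a general investor and a singular intensity together.

We remove the smoothness hypothesis from the existence of an optimal contract, answer the uniqueness question, and give conditions under which smoothness holds. Throughout, the investor has bounded absolute risk aversion, and the constraint set is bounded or the tracking penalty is positive. All the constraint sets listed in \cite{GM} are bounded.
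\begin{itemize}
\item With contractible prices, an optimal contract exists, without any Markov or smoothness assumption (Theorem \ref{th:exist}).
\item For Lipschitz Markovian coefficients, comparison holds among functions with bounded certainty equivalent, for every continuous intensity (Theorem \ref{th:comp}). If the intensity is also bounded and Lipschitz away from $T$, the value is the unique solution (Theorem \ref{th:value}).
\item For continuous deterministic coefficients the solution is classical, if the market coefficients are constant, or the penalty is positive, or the risk aversion is bounded away from zero. For constant market coefficients this includes non-contractible prices, where moral hazard remains (Theorem \ref{th:class}).
\end{itemize}
Our equation has the default term of \cite[equation (3.9)]{MV}, which differs from the one in \cite{GM}. Corollary \ref{cor:GM} shows that the latter ignores the compensation paid at default, and proves uniqueness for it too.

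Some ingredients are classical. Theorem \ref{th:exist} combines a forcing contract with Borch's rule \cite{Borch}; first-best problems of this kind are studied in \cite{CCZ,MR}. The use of convexity to compare solutions under unbounded controls appears in Da Lio and Ley \cite{DL}. Duality gives smooth value functions in single-investor problems in \cite{BMZ,FGG}, and risk aversion is propagated by a maximum principle in \cite{Xia}. The two main devices here are a dilation of the investor's net wealth, which yields a strict supersolution for all controls at once, and a convolution with the manager's utility, which makes the default term linear.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} solves the agent's problem and then the principal's. Section \ref{sec:ex} gives two explicit examples, and the appendix proves a parabolic regularity lemma.

\section{The model and the contracting problem}\label{sec:model}

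\subsection{Assets and wealth}

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $\F$. The prices satisfy $dS^i_t=S^i_t\,dR^i_t$, where
\[
dR_t=b_t\,dt+\sigma_t\,dW_t .
\]
The processes $b$, $\sigma$ and $\sigma^{-1}$ are bounded and $\F$-predictable, and $\Sigma:=\sigma\sigma^\top$. Positions lie in a nonempty closed convex set $C\subset\R^m$. A contractible factor that is not traded is an asset whose position $C$ forces to be zero. A strategy $\pi$ produces the wealth and the tracking cost
\[
X^\pi_t=x+\int_0^t\pi_s\cdot dR_s,\qquad D^\pi_t=\frac\varepsilon2\int_0^t|\pi_s-\alpha_s|^2ds ,
\]
where $\varepsilon\ge0$ and the benchmark $\alpha$ is bounded and deterministic.

\subsection{The default time and the enlarged filtration}

We assume that $\p(\tau>t\mid\mathcal F_T)=\exp(-\int_0^t\lambda_sds)$ for $t\le T$. Here $\lambda\ge0$ is $\F$-predictable and a.s.\ integrable on $[0,t]$ for each $t<T$. Nothing is required of $\int_0^T\lambda_sds$, so both cases of \cite{GM} are included. Note that $\p(\tau=T)=0$.

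Set $\bt=T\wedge\tau$ and $H_t=\ind_{\tau\le t}$, and let $\G$ be the progressive enlargement of $\F$ by $\tau$. Then $W$ is a $\G$-Brownian motion and $M_t=H_t-\int_0^{t\wedge\tau}\lambda_sds$ is a $\G$-martingale. Every $\G$-martingale is the sum of a constant and of stochastic integrals with respect to $W$ and $M$ (\cite{Ku}, \cite[Theorem 3.12]{AJ}). We apply this on each $[0,t]$ with $t<T$, and use that $\mathcal G_T=\mathcal G_{T-}$ up to null sets. Every $\G$-predictable process agrees on $[0,\bt]$ with an $\F$-predictable one. All processes are considered on $[0,\bt]$ only.

\subsection{Strategies and contracts}

Let $\mathcal A$ be the set of $C$-valued predictable processes $\pi$ with $\E\int_0^\bt|\pi_t|^2dt<\infty$. The manager has utility $-e^{-\eta y}$, with $\eta>0$, and we put
\[
j(u)=\frac{1-e^{-\eta u}}\eta .
\]
A contract is specified by $Y_0\in\R$ and $\G$-predictable processes $(Z,Z^X,\Gamma,\Gamma^X,U)$ such that $\varepsilon I_m-\Gamma^X\Sigma$ is positive definite. The function
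\begin{align*}
F_t(\nu)={}&(Z_t+Z^X_t\nu)\cdot b_t+\tfrac12\big(\Gamma^X_t+\eta(Z^X_t)^2\big)|\sigma_t^\top\nu|^2+\Gamma_t\cdot\Sigma_t\nu\\
&-\tfrac\varepsilon2|\nu-\alpha_t|^2-\tfrac\eta2|\sigma_t^\top(Z_t+Z^X_t\nu)|^2+\lambda_tj(U_t)
\end{align*}
is then a strictly concave quadratic, with a unique maximiser $\hat\pi_t$ on $C$. If the manager uses $\pi$, he receives $Y^\pi_\bt$, where
\[
dY^\pi=Z\cdot dR+Z^XdX^\pi+U\,dH+\tfrac12\big(\Gamma^X+\eta(Z^X)^2\big)d\langle X^\pi\rangle+\Gamma\cdot d\langle R,X^\pi\rangle-F(\hat\pi)\,dt .
\]
These are the contracts of \cite{GM}, with the generator written as It\^o's formula produces it. Set
\[
\zeta^\pi=\sigma^\top(Z+Z^X\pi),\qquad
\mathcal E^\pi=\mathcal E\Big(-\eta\int\zeta^\pi\cdot dW-\eta\int j(U)\,dM\Big).
\]

\begin{definition}
The manager may use any $\pi\in\mathcal A$ for which these integrals exist and $\mathcal E^\pi$ is a martingale. The contract is \emph{admissible} if he may use $\hat\pi$. We write $\Xi$ for the admissible contracts, and $\Xi^\circ$ for those with $Z=\Gamma=0$, which are not indexed on prices.
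\end{definition}

The martingale condition plays the role of the class (D) condition in \cite{HIM}. It will not restrict the manager under the optimal contract of Theorem \ref{th:exist}.

\subsection{The bi-level problem}

The manager maximises $\E[-\exp(-\eta(Y^\pi_\bt-D^\pi_\bt))]$ and accepts the contract if his value is at least $-e^{-\eta y_0}$. The investor, whose utility is $U_P$, solves
\begin{equation}\tag{P}
V_0^P=\sup\E\big[U_P(X^\pi_\bt-Y^\pi_\bt)\big],
\end{equation}
over the accepted contracts in $\Xi$ and the best responses $\pi$. We write $V_0^\circ$ for the same supremum over $\Xi^\circ$. The following assumption holds throughout.

\medskip\noindent\textbf{Assumption (S).} Either $C$ is bounded or $\varepsilon>0$. Moreover $U_P\in C^2(\R)$, $U_P'>0$, and
\[
\underline r\le-U_P''/U_P'\le\bar r\qquad\text{for some }0\le\underline r<\bar r<\infty .
\]

We define
\[
\ell_t(\nu)=\nu\cdot b_t-\tfrac\varepsilon2|\nu-\alpha_t|^2,\qquad
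A_t(\nu,\gamma)=\ell_t(\nu)-\tfrac\eta2|\sigma_t^\top\nu-\gamma|^2 .
\]
We fix $\nu^0\in C$ and $\kappa>0$ such that $\ell_t\le\kappa$ on $C$ and $A_t(\nu^0,0)\ge-\kappa$. The letter $K$ denotes constants that may change from line to line.

\section{Optimal contract and optimal strategy}\label{sec:main}

\subsection{Solving the agent's problem}

The first part of the next lemma is the martingale optimality argument of \cite{GM}.

\begin{lemma}\label{lem:agent}
\emph{(i)} For a contract in $\Xi$, the unique best response is $\hat\pi$ and the manager's value is $-e^{-\eta Y_0}$. With $\gamma=\sigma^\top\hat\pi-\zeta^{\hat\pi}$, the investor's net wealth $w=X^{\hat\pi}-Y^{\hat\pi}$ satisfies
\begin{equation}\label{eq:w}
dw_t=\big[A_t(\hat\pi_t,\gamma_t)+\lambda_tj(U_t)\big]dt+\gamma_t\cdot dW_t-U_t\,dH_t .
\end{equation}
\emph{(ii)} Let $\pi\in\mathcal A$, and let $(\zeta,U)$ be such that $\mathcal E(-\eta\int\zeta\cdot dW-\eta\int j(U)dM)$ is a martingale. Then the contract with this $U$ and
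\begin{equation}\label{eq:impl}
Z=(\sigma^\top)^{-1}\zeta,\qquad Z^X=0,\qquad\Gamma^X=-1,\qquad\Gamma=\pi+\varepsilon\Sigma^{-1}(\pi-\alpha)
\end{equation}
is admissible, $\hat\pi=\pi$, and the manager may use every strategy in $\mathcal A$.
\end{lemma}

\begin{proof}
Substitution gives
\begin{equation}\label{eq:Y}
d(Y^\pi-D^\pi)=\big[\tfrac\eta2|\zeta^\pi|^2-\lambda j(U)-F(\hat\pi)+F(\pi)\big]dt+\zeta^\pi\cdot dW+U\,dH .
\end{equation}
Therefore
\[
e^{-\eta(Y^\pi-D^\pi)}=e^{-\eta Y_0}\,\mathcal E^\pi\exp\Big(\eta\int\big(F(\hat\pi)-F(\pi)\big)dt\Big),
\]
and (i) follows. Under \eqref{eq:impl} we have $\nabla F(\nu)=-(\Sigma+\varepsilon I_m)(\nu-\pi)$, and $\zeta^{\pi'}=\zeta$ for every strategy $\pi'$. This proves (ii).
\end{proof}

In particular we may take $Y_0=y_0$, so that $w_0=x-y_0$. The next bound will justify our passages to the limit.

\begin{lemma}\label{lem:UI}
Consider a contract in $\Xi$ with $\E U_P(w_\bt)>-\infty$, and let $c\ge0$. Then $U_P(w-c)$ is bounded below on $[0,\bt]$ by a uniformly integrable martingale.
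\end{lemma}

\begin{proof}
Write $w=N-\mathcal Y$, with $N=X^{\hat\pi}-D^{\hat\pi}$ and $\mathcal Y=Y^{\hat\pi}-D^{\hat\pi}$. The drift of $N$ is $\ell(\hat\pi)\le\kappa$, and $e^{-\eta\mathcal Y}$ is a martingale. Since $N_\bt$ and $\mathcal Y_\bt^-$ are integrable, the hypothesis and the concavity of $U_P$ make $w_\bt$ integrable. Jensen's inequality gives $w_t\ge\E[w_\bt\mid\mathcal G_t]-\kappa T$, and then
\[
U_P(w_t-c)\ge\E[U_P(w_\bt-c-\kappa T)\mid\mathcal G_t].
\]
The last variable is integrable because $U_P'(z-c')\le e^{\bar rc'}U_P'(z)$ for $c'\ge0$.
\end{proof}

\subsection{Existence of the optimal contract}

For $\pi\in\mathcal A$, put $N^\pi=X^\pi_\bt-D^\pi_\bt$. The first-best value is
\[
V_0^{FB}=\sup\Big\{\E U_P(N^\pi-y):\ \pi\in\mathcal A,\ y\text{ is }\mathcal G_\bt\text{-measurable},\ \E e^{-\eta y}\le e^{-\eta y_0}\Big\}.
\]
It bounds the investor's utility under any accepted compensation scheme, whether or not it lies in $\Xi$.

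\begin{theorem}[Existence]\label{th:exist}
Under \emph{(S)}, problem \emph{(P)} has an optimal contract of the form \eqref{eq:impl}, and $V_0^P=V_0^{FB}$ is finite. If $\pi^*$ is the response, the payment is $D^{\pi^*}_\bt+y^*$, where for some constant $\varrho>0$
\begin{equation}\label{eq:borch}
U_P'(N^{\pi^*}-y^*)=\varrho\,e^{-\eta y^*},\qquad\E e^{-\eta y^*}=e^{-\eta y_0}.
\end{equation}
The net payment $y^*$ is unique. So is $\pi^*$, if $\varepsilon>0$ or $U_P$ is strictly concave. If $C$ is bounded, the contract satisfies the integrability condition of \cite{GM}: for all $\eta'>0$ and $\pi\in\mathcal A$,
\[
\E\Big[\int_0^\bt\big(|Z|^2+|\Gamma|+\lambda U^2\big)dt+\sup_{t\le\bt}e^{\eta'|Y^\pi_t|}\Big]<\infty .
\]
\end{theorem}

\begin{proof}
\textit{Step 1. A first-best optimiser.} The choice $\pi=\nu^0$, $y=y_0$ gives a finite utility. Let $(\pi^n,y^n)$ be a maximising sequence. By (S), there is $c>0$ with
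\[
\E N^{\pi^n}\le K-c\,\E\int_0^\bt|\pi^n|^2dt .
\]
The constraint gives $\E y^n\ge y_0$ and bounds $(y^n)^-$ in $L^2$. Since $U_P(z)\le U_P(0)+U_P'(0)z$, we also have $\E N^{\pi^n}-\E y^n\ge-K$. Hence $(\pi^n)$ is bounded in $L^2$ and $(y^n)$ is bounded in $L^1$.

The problem is concave. By the theorems of Mazur and Koml\'os, we may pass to convex combinations and assume that $\pi^n\to\pi^*$ in $L^2$ and $y^n\to y^*$ a.s. Then $N^{\pi^n}\to N^{\pi^*}$ in $L^1$. The positive parts of $U_P(N^{\pi^n}-y^n)$ are bounded in $L^2$. Fatou's lemma shows that $(\pi^*,y^*)$ is feasible and optimal.

\textit{Step 2. Borch's rule and uniqueness.} The constraint binds, since otherwise $y^*$ could be lowered by a constant. Perturb $e^{-\eta y^*}$ by small multiples of bounded centred variables supported on $\{|N^{\pi^*}|+|y^*|\le n\}$. The first-order condition says that $U_P'(N^{\pi^*}-y^*)e^{\eta y^*}$ is constant on each of these sets. This proves \eqref{eq:borch}.

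The midpoint of two optimisers is optimal. If their net payments differed, the constraint would be slack at the midpoint, so $y^*$ is unique. If $\varepsilon>0$, strict convexity of the cost gives uniqueness of $\pi^*$. If $\varepsilon=0$ and $U_P$ is strictly concave, then $X^{\pi^*}_\bt$ is unique. It determines $\pi^*$, because $X^{\pi^*}$ is a martingale under the equivalent martingale measure of $R$.

\textit{Step 3. Implementation.} Let $\mathcal Y_t=-\eta^{-1}\log\E[e^{-\eta y^*}\mid\mathcal G_t]$. The martingale $e^{-\eta\mathcal Y}$ is strictly positive. By the representation property, it equals
\[
e^{-\eta y_0}\,\mathcal E\Big(-\eta\int\zeta\cdot dW-\eta\int j(U)dM\Big)
\]
for some $(\zeta,U)$. Lemma \ref{lem:agent}(ii) gives a contract with response $\pi^*$ and $Y^{\pi^*}-D^{\pi^*}=\mathcal Y$. It attains $V_0^{FB}$.

\textit{Step 4. Integrability.} Let $C$ be bounded. Then $N^{\pi^*}$ has all exponential moments. So has $y^*$, which by \eqref{eq:borch} is a $1$-Lipschitz function of $N^{\pi^*}$. Since $e^{\pm\eta\mathcal Y_t}\le\E[e^{\pm\eta y^*}\mid\mathcal G_t]$, Doob's inequality gives all exponential moments of $\sup|\mathcal Y|$. By \eqref{eq:Y}, $Y^\pi-\mathcal Y$ is bounded for every $\pi$. Next,
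\[
\E\int_0^\bt\lambda U^2dt=\E[U_\tau^2\ind_{\tau\le T}]\le4\,\E\sup\mathcal Y^2 .
\]
Finally, the compensated drift of $\mathcal Y$ is $\frac\eta2|\zeta|^2+\lambda(U-j(U))\ge\frac\eta2|\zeta|^2$. Localisation gives $\E\int_0^\bt|\zeta|^2dt<\infty$.
\end{proof}

\subsection{The HJB equation: comparison and uniqueness}

Let $k=(\log S,X)$ if $C$ is bounded, and $k=\log S$ otherwise. We write $d$ for the dimension of $k$.

\medskip\noindent\textbf{Assumption (M).} The coefficients $b$ and $\sigma$ are continuous functions of $(t,\log S)$, Lipschitz in $\log S$ uniformly in $t$, and $\alpha$ is continuous. The intensity is a continuous function $\lambda(t,k)\ge0$ on $[0,T)\times\R^d$.

\medskip
As in \cite{GM}, we allow $\lambda$ to depend on wealth in the equation when $C$ is bounded. The identification with (P) will concern the exogenous case of Section \ref{sec:model}.

For $a=(\nu,\gamma)\in C\times\R^m$, let $\mu(t,k,a)$ be the drift of $k$. Let $\mathsf s(t,k,a)$ be the volatility matrix of $(k,w)$, whose last row is $\gamma^\top$. The drift and the volatility of $k$ are bounded, and Lipschitz in $k$, uniformly in $a$. Define
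\begin{align*}
\mathcal D^a\varphi&=\mu\cdot\nabla_k\varphi+A(t,k,a)\varphi_w+\tfrac12\operatorname{Tr}(\mathsf s\mathsf s^\top\nabla^2\varphi),\\
\mathcal L^{a,u}\varphi&=\varphi_t+\mathcal D^a\varphi+\lambda\big(j(u)\varphi_w-\varphi\big).
\end{align*}
At default, the investor receives $U_P(w-u)$ and the problem ends. By \eqref{eq:w}, her value before default should therefore solve
\begin{equation}\label{HJB}\tag{HJB}
\sup_{a\in C\times\R^m,\ u\in\R}\big\{\mathcal L^{a,u}V+\lambda U_P(w-u)\big\}=0\qquad\text{on }(0,T)\times\R^{d+1}.
\end{equation}
The supremum can be infinite, so we use the usual relaxed notion of solution.

\begin{definition}
A lower semicontinuous function is a \emph{supersolution} if the left side of \eqref{HJB} is nonpositive for each smooth function touching it from below. An upper semicontinuous function is a \emph{subsolution} if the upper semicontinuous envelope of the left side is nonnegative for each smooth function touching it from above.

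We denote by $\mathcal V$ the class of continuous functions $V$ on $[0,T)\times\R^{d+1}$ that are nondecreasing in $w$ and have \emph{bounded certainty equivalent}, meaning that $U_P(w-K)\le V\le U_P(w+K)$ for some $K$.
\end{definition}

\begin{theorem}[Comparison]\label{th:comp}
Assume \emph{(S)} and \emph{(M)}. Let $V^1\le U_P(w+K)$ be a subsolution. Let $V^2\ge U_P(w-K)$ be a supersolution that is continuous and nondecreasing in $w$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\limsup V^1\le U_P(w)\le\liminf V^2$ at each point $(T,k,w)$;
\item[(b)] $\lambda(t,k)\ge\underline\lambda(t)\ge0$, with $\underline\lambda$ continuous on $[0,T)$ and $\int_0^T\underline\lambda\,dt=\infty$.
\end{enumerate}
Then $V^1\le V^2$ on $(0,T)\times\R^{d+1}$.
\end{theorem}

No growth condition is imposed on $\lambda$, and in case (b) no terminal condition is needed.

\begin{proof}
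In case (a), put $\underline\lambda=0$. Fix $\theta\in(0,1)$. For $a=(\nu,\gamma)$, set
\[
a^\theta=(\nu,\theta\gamma)\ \text{ if $C$ is bounded},\qquad
a^\theta=(\theta\nu+(1-\theta)\nu^0,\theta\gamma)\ \text{ otherwise}.
\]
The coefficients of $k$ are the same under $a$ and $a^\theta$. The function $A$ is uniformly strongly concave in $\gamma$, and in $(\nu,\gamma)$ when $\varepsilon>0$. Hence there are $c\in(0,\eta]$ and $K_1\ge1$, independent of $\theta$, such that
\begin{equation}\label{eq:struct}
A(a)\le K_1-c|a|^2,\qquad\theta A(a)-A(a^\theta)\le(1-\theta)\big(K_1-1-c\theta|a|^2\big).
\end{equation}

\textit{Step 1. A Lyapunov function.} Let
\[
\Phi=e^{K_2(T-t)}\big(e^{cw}+\sqrt{1+|k|^2}\big)+e^{\int_0^t\underline\lambda\,ds}+\frac1t .
\]
Since $c\le\eta$, we have $cj(u)-1\le-e^{-cu}$. By \eqref{eq:struct},
\[
\mathcal L^{a,u}e^{cw}\le e^{cw}\big(cK_1-\tfrac{c^2}2|a|^2\big)-\lambda e^{c(w-u)} .
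\]
The last two terms of $\Phi$ contribute nonpositive amounts to $\mathcal L^{a,u}\Phi$. For $K_2$ large we thus have, for all $(a,u)$,
\begin{equation}\label{eq:lyap}
\mathcal L^{a,u}\Phi\le-1-\tfrac{c^2}2e^{cw}|a|^2-\lambda e^{c(w-u)} .
\end{equation}

\textit{Step 2. A strict supersolution.} Set $\delta=(1-\theta)U_P'(0)/c$. By concavity,
\begin{equation}\label{eq:Udil}
U_P(z)-U_P(\theta z)\le(1-\theta)U_P'(0)z^+\le\delta e^{cz},\qquad z\in\R .
\end{equation}
Define
\[
\bar V(t,k,w)=V^2\big(t,k,\theta w+(1-\theta)K_1(T-t)\big)+\delta\Phi(t,k,w).
\]
Let $\varphi$ touch $\bar V$ from below. Written in the dilated variable, $\varphi-\delta\Phi$ is a function $\varphi^2$ that touches $V^2$ from below. Its $w$-derivative $p_2$ is nonnegative. The chain rule gives
\[
\mathcal L^{a,u}(\varphi-\delta\Phi)=\mathcal L^{a^\theta,\theta u}\varphi^2+p_2\big[\theta A(a)-A(a^\theta)-(1-\theta)K_1+\lambda\big(\theta j(u)-j(\theta u)\big)\big].
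\]
The supersolution property bounds the first term on the right by $-\lambda U_P(\theta(w-u))$. Also $\theta j(u)\le j(\theta u)$, because $j$ is concave and $j(0)=0$. Combining this with \eqref{eq:struct}--\eqref{eq:Udil}, we get
\[
\mathcal L^{a,u}\varphi+\lambda U_P(w-u)\le-(1-\theta)p_2\big(1+c\theta|a|^2\big)-\delta\big(1+\tfrac{c^2}2e^{cw}|a|^2\big).
\]
Now $p:=\varphi_w=\theta p_2+\delta\Phi_w$. On each compact set there is therefore $c_0>0$ such that $p\ge c_0$ and, for all $(a,u)$,
\begin{equation}\label{eq:strict}
\mathcal L^{a,u}\varphi+\lambda U_P(w-u)\le-c_0(1+p)(1+|a|^2).
\end{equation}
These inequalities pass to the closed subjets of $\bar V$.

\textit{Step 3. Localisation.} We claim that $\{V^1\ge\bar V\}$ is compact in $(0,T)\times\R^{d+1}$. We have
\[
V^1-\bar V\le U_P(w+K)-U_P(\theta w-K)-\delta\Phi .
\]
The function $U_P(w+K)-U_P(\theta w-K)-\delta e^{cw}$ tends to $-\infty$ as $|w|\to\infty$. For $w\to-\infty$ this uses $\theta<1$ and $U_P'\ge U_P'(0)$ on $\R_-$. Hence $w$, $k$ and $1/t$ are bounded on the set. In case (b), $\Phi$ explodes at $T$. In case (a), \eqref{eq:Udil} gives $\limsup(V^1-\bar V)\le-\delta$ at $T$. The claim follows.

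\textit{Step 4. Doubling the variables.} Suppose that $\max(V^1-\bar V)>0$. Let $\mathcal K$ be a compact neighbourhood of $\{V^1\ge\bar V\}$. Writing $z=(k,w)$, maximise over $\mathcal K\times\mathcal K$ the function
\[
V^1(t,z)-\bar V(t',z')-\tfrac n2|z-z'|^2-\tfrac{n'}2|t-t'|^2 .
\]
At a maximiser, $V^1(t,z)\ge\bar V(t',z')$. These two values, and $n'|t-t'|^2$, are bounded uniformly in $n$ and $n'$. Choose $n'\ge n$ so large that $n\,\omega(|t-t'|)^2\to0$, where $\omega$ is a modulus of continuity in time of $b$ and $\sigma$ on $\mathcal K$. As in \cite[Lemma 3.1]{CIL}, $n|z-z'|^2\to0$ and the maximisers are eventually interior.

The theorem on sums \cite[Theorem 3.2]{CIL} gives a closed superjet $(q,P,B)$ of $V^1$ and a closed subjet $(q,P,B')$ of $\bar V$, with $P=n(z-z')$. They satisfy
\[
\operatorname{Tr}(\mathsf s\mathsf s^\top B)-\operatorname{Tr}(\mathsf s'\mathsf s'^\top B')\le3n|\mathsf s-\mathsf s'|^2,
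\]
where primed coefficients are evaluated at $(t',z')$ with the same control. The last rows of $\mathsf s$ and $\mathsf s'$ coincide, so the right side tends to zero uniformly in $a$. So does $(\mu-\mu')\cdot P_k$. Moreover $|A-A'|\le o(1)(1+|a|^2)$, and $p:=P_w\ge c_0$ by Step 2.

For the default term, put
\[
\Psi(w,p)=\sup_u\{pj(u)+U_P(w-u)\}=\frac p\eta+g(pe^{-\eta w}),\qquad
g(y)=\sup_v\Big\{U_P(v)-\frac y\eta e^{\eta v}\Big\}.
\]
The function $g$ is finite, convex and nonincreasing on $(0,\infty)$. It is therefore Lipschitz away from $0$. For $p\ge c_0$ this gives $|\Psi(w,p)|\le Kp$ and $|\Psi(w,p)-\Psi(w',p)|\le Kp|w-w'|$. Since $\lambda$ is uniformly continuous on $\mathcal K$,
\[
\lambda\big(\Psi(w,p)-V^1(t,z)\big)-\lambda'\big(\Psi(w',p)-\bar V(t',z')\big)\le o(1)(1+p).
\]

All these errors are absorbed by \eqref{eq:strict}. For large $n$ and every $a$, we obtain at the superjet of $V^1$
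\[
q+\mathcal D^a(t,z,P,B)+\lambda\big(\Psi(w,p)-V^1\big)\le-\tfrac{c_0}2(1+p)(1+|a|^2).
\]
A small change of the point, the value and the jet changes the left side by $o(1)(1+|a|^2)$. The upper semicontinuous envelope of the left side of \eqref{HJB} is thus negative at this jet. This contradicts the subsolution property.

Hence $V^1\le\bar V$. Letting $\theta\uparrow1$, and using the continuity of $V^2$ in $w$, gives $V^1\le V^2$.
\end{proof}

\begin{theorem}[Characterisation of the value]\label{th:value}
Assume \emph{(S)} and \emph{(M)}. Suppose also that, for each $T'<T$, the function $\lambda$ is bounded and Lipschitz in $k$ on $[0,T']\times\R^d$. Then \eqref{HJB} has a unique viscosity solution $V\in\mathcal V$ with terminal value $U_P$, and
\begin{equation}\label{eq:bounds}
U_P\big(w-\kappa(T-t)\big)\le V(t,k,w)\le U_P\big(w+\kappa(T-t)\big).
\end{equation}
Under condition \emph{(b)}, it is the only solution in $\mathcal V$. If $\lambda$ does not depend on wealth, then $V_0^P=V(0,k_0,x-y_0)$.
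\end{theorem}

\begin{proof}
\textit{Step 1. Truncated problems.} Take $T_n\uparrow T$ with $T_n<T$, and $n\ge|\nu^0|$. Start $(k,w)$ at time $t\le T_n$, let it follow \eqref{eq:w}, and let $\tau$ have intensity $\lambda(s,k_s)$. Define
\[
V^n(t,k,w)=\sup\E\,U_P\big(w_{\tau\wedge T_n}-\kappa(T-T_n)\ind_{\tau>T_n}\big),
\]
over controls with $|\pi|,|\gamma|,|U|\le n$.

Integrating out $\tau$ gives a discounted control problem with a compact control set and bounded Lipschitz coefficients. Its value is continuous and is a viscosity solution of \eqref{HJB} with the truncated control set (\cite[Chapter 3]{Kr}, \cite[Chapter V]{FS}). The exponential growth of $U_P$ is harmless. Indeed, exponential moments of $w$ are bounded uniformly over these controls, so the values for bounded truncations of $U_P$ converge locally uniformly.

The control $(\nu^0,0,0)$ shows that $V^n$ satisfies the lower bound in \eqref{eq:bounds}. Using this control after $T_n$ shows that $V^n\le V^{n+1}$. The upper bound follows from Jensen's inequality, since the compensated drift of $w$ is $A+\lambda(j(U)-U)\le\kappa$.

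\textit{Step 2. The limit.} The function $V=\sup_nV^n$ is lower semicontinuous and nondecreasing in $w$. By (S), $U_P$ is a convex function of $e^{-\bar rw}$. This property is preserved by translations, expectations and suprema, so $V$ is continuous in $w$.

Stability of viscosity solutions \cite[Section 6]{CIL}, applied to each fixed control, shows that $V$ is a supersolution. The upper relaxed limit of $(V^n)$ is a subsolution, because the truncated suprema are smaller than the full one. Both functions satisfy \eqref{eq:bounds}, so they coincide by Theorem \ref{th:comp}. Extending the coefficients constantly to negative times gives continuity at $t=0$ as well. Uniqueness follows from Theorem \ref{th:comp}.

\textit{Step 3. Identification.} Extend a control of the $n$th problem by $(\nu^0,0,0)$. Lemma \ref{lem:agent}(ii) turns it into an admissible contract whose utility is at least as large. Thus $V_0^P\ge V(0,k_0,w_0)$.

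Conversely, let $(\pi,\gamma,U)$ and $w$ come from an optimal contract. Replace $\pi$ by $\nu^0$ where $|\pi|>n$, replace $\gamma$ by $0$ where $|\gamma|>n$, and project $U$ onto $[-n,n]$. Call the resulting process $w^n$. By dominated convergence, $w^n\to w$ uniformly on $[0,\bt]$ in probability. Let
\[
\tau_n=\tau\wedge T_n\wedge\inf\{t:\ w_t\le-n\ \text{ or }\ w^n_t\le w_t-1\}.
\]
Switching to $(\nu^0,0,0)$ at $\tau_n$ yields
\begin{equation}\label{eq:approx}
V^n(0,k_0,w_0)\ge\E\,U_P\big(w^n_{\tau_n}-\kappa(T-\tau_n)\ind_{\tau_n<\tau}\big).
\end{equation}
The argument of $U_P$ tends to $w_\bt$ in probability.

For $n>|w_0|$ we have $w^n_{\tau_n}\ge\min(w_{\tau_n},0)-1$. This is clear if $\tau_n<\tau$, or if $\tau_n=\tau$ and $U_\tau\ge-n$. In the remaining case, $w^n_\tau=w^n_{\tau-}+n\ge-1$. By Lemma \ref{lem:UI}, the negative parts in \eqref{eq:approx} are uniformly integrable. Fatou's lemma gives $V(0,k_0,w_0)\ge V_0^P$.
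\end{proof}

We now compare \eqref{HJB} with the equations (bHJB) and (uHJB) of \cite{GM}. Let $\lambda$ be deterministic and set
\[
G(t)=e^{-\int_0^t\lambda\,ds},\qquad f=\lambda G .
\]
We read the second-order part of their operator as the generator of $(S,X,Y)$. In the variable $w=x-y$, and with their unknown written as $GV$, both equations become
\begin{equation}\label{eq:GM}
V_t+\sup_a\mathcal D^aV+\lambda\big(U_P(w)-V\big)+\lambda\sup_u\big\{V(t,k,w-u)-V+j(u)V_w\big\}=0 .
\end{equation}
As in \cite{GM}, the shifted value in the last term is that of $V$ itself. This equation pays the investor $U_P(w)$ at default, before the jump of the contract, and separately lets the state jump and continue.

\begin{corollary}\label{cor:GM}
Assume \emph{(S)} and \emph{(M)}, with $\lambda$ deterministic. Every continuous viscosity solution of \eqref{eq:GM} solves \eqref{HJB} with $u$ frozen at $0$. In the bounded case $G(T)=0$, equation \eqref{eq:GM} has at most one solution in $\mathcal V$. In general it has at most one with terminal value $U_P$.
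\end{corollary}

\begin{proof}
The last supremum in \eqref{eq:GM} is nonnegative, so $V$ is a supersolution of the frozen equation. Letting $|\gamma|\to\infty$ gives $V_{ww}\le\eta V_w$ in the viscosity sense. Hence $V(t,k,\cdot)$ is concave in the variable $e^{\eta w}$ for each $(t,k)$. Otherwise a strictly convex quadratic in that variable would touch it locally from below, and penalising the distance to $(t,k)$ would produce a test function violating the inequality.

If $\varphi$ touches $V$ from above, this concavity gives $V(t,k,w-u)\le V-j(u)\varphi_w$ for all $u$. The last term of \eqref{eq:GM} is then zero, so $V$ is also a subsolution of the frozen equation. The proof of Theorem \ref{th:comp} applies to that equation without change, with $u=0$ and $\Psi(w,p)=U_P(w)$.
\end{proof}

\subsection{Classical solutions and verification}

In this subsection $b,\sigma,\alpha$ are deterministic and continuous on $[0,T]$, and $\lambda$ is deterministic and continuous on $[0,T)$. The solution $V$ then depends only on $(t,w)$. Define
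\[
\hh(t,\rho)=\max_{\nu\in C}\big\{\ell_t(\nu)-\tfrac\rho2|\sigma_t^\top\nu|^2\big\},\qquad\hat r=\frac{\eta r}{\eta+r}.
\]
Optimising over $\gamma$ gives
\[
h(t,r):=\sup_{\nu,\gamma}\big\{A_t(\nu,\gamma)-\tfrac r2|\gamma|^2\big\}=\hh(t,\hat r).
\]
Where $V_w>0$ and $V_{ww}\le0$, equation \eqref{HJB} therefore reads
\begin{equation}\label{eq:1d}
V_t+V_w\,h\big(t,-V_{ww}/V_w\big)+\lambda(t)\big(\Psi(w,V_w)-V\big)=0 .
\end{equation}

Suppose now that $b,\sigma,\alpha$ are constant. A contract in $\Xi^\circ$ with $(Z^X,\Gamma^X)=(z,g)$ induces the position $\nu(z,g)$ that maximises
\[
z\,\nu\cdot b+\tfrac g2|\sigma^\top\nu|^2-\tfrac\varepsilon2|\nu-\alpha|^2
\]
on $C$, and the exposure $\gamma=(1-z)\sigma^\top\nu(z,g)$. Let $h^\circ(r)$ be the supremum of $A(\nu,\gamma)-\frac r2|\gamma|^2$ over these pairs, with $\varepsilon I_m-g\Sigma$ positive definite.

\begin{theorem}[Regularity and verification]\label{th:class}
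Assume \emph{(S)}, with deterministic coefficients as above.

\emph{(i)} Suppose that $\varepsilon+\underline r>0$, or that $b,\sigma,\alpha$ are constant. Then $V\in C^{1,2}([0,T)\times\R)$, $V_w>0$, and $-V_{ww}/V_w\in[\underline r,\bar r]$. Moreover, set $r_t=-V_{ww}/V_w(t,w_{t-})$. Every optimal contract satisfies, almost everywhere on $[0,\bt]$,
\[
\pi^*_t\in\operatorname*{argmax}_{\nu\in C}\big\{\ell_t(\nu)-\tfrac{\hat r_t}2|\sigma_t^\top\nu|^2\big\},\qquad
\zeta^{\pi^*}_t=\frac{r_t}{\eta+r_t}\,\sigma_t^\top\pi^*_t,
\]
and, where $\lambda(t)>0$,
\[
U_P'(w_{t-}-U_t)=e^{-\eta U_t}\,V_w(t,w_{t-}).
\]

\emph{(ii)} Suppose that $b,\sigma,\alpha$ are constant. Then \eqref{eq:1d} with $h^\circ$ in place of $h$ has a solution $V^\circ$ with the same regularity and bounds, including \eqref{eq:bounds}. It satisfies $V_0^\circ=V^\circ(0,x-y_0)$.
\end{theorem}

The proof rests on the following lemma, proved in the appendix. Its ellipticity $\sa(t)$ may vanish on an arbitrary closed set of times.

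\begin{lemma}\label{lem:pde}
Let $J=[\rho_0,\rho_1]$ with $0\le\rho_0<\rho_1$. Let $\hh$ be any continuous function on $[0,T]\times J$ with $|\hh|\le\kappa$. Suppose that there are a continuous function $\sa\ge0$ and a constant $K_0\ge1$ such that
\begin{equation}\label{eq:ell}
\sa(t)\le\frac{\hh(t,\rho)-\hh(t,\rho')}{\rho'-\rho}\le K_0\,\sa(t),\qquad\rho\ne\rho' .
\end{equation}
Let $\tilde U\in C^2(\R)$ satisfy $\tilde U'>0$ and $-\tilde U''/\tilde U'\in J$. Then there is $\phi\in C^{1,2}([0,T)\times\R)$ such that $\phi_x>0$, $-\phi_{xx}/\phi_x\in J$, and
\begin{gather}
\phi_t+\phi_x\,\hh(t,-\phi_{xx}/\phi_x)+f(t)\tilde U(x)=0,\label{eq:phi}\\
G(t)\tilde U\big(x-\kappa(T-t)\big)\le\phi(t,x)\le G(t)\tilde U\big(x+\kappa(T-t)\big).\label{eq:phib}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:class}]
Let $J=[\rho_0,\rho_1]\subset[0,\eta)$ be the image of $[\underline r,\bar r]$ under $r\mapsto\hat r$. In case (ii) we work with the function $\hh^\circ$ defined by $\hh^\circ(\hat r)=h^\circ(r)$.

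\textit{Step 1. Condition \eqref{eq:ell}.} Suppose first that $\varepsilon+\underline r>0$, and put $\epsilon_0=\varepsilon/\sup_t\|\sigma_t\|^2$. Let $\beta_\rho=\sigma_t^\top\nu$, where $\nu$ is the maximiser in $\hh(t,\rho)$. Then $-\partial_\rho\hh=\frac12|\beta_\rho|^2$. The vector $\beta_\rho$ maximises a concave function, independent of $\rho$, minus $\frac s2|\beta|^2$, where $s=\rho+\epsilon_0>0$. For $\rho<\rho'$ and $s'=\rho'+\epsilon_0$, monotonicity of the superdifferential gives
\[
(s\beta_\rho-s'\beta_{\rho'})\cdot(\beta_\rho-\beta_{\rho'})\le0 .
\]
By the Cauchy--Schwarz inequality, $(s|\beta_\rho|-s'|\beta_{\rho'}|)(|\beta_\rho|-|\beta_{\rho'}|)\le0$. Therefore
\[
|\beta_{\rho'}|\le|\beta_\rho|\le(s'/s)\,|\beta_{\rho'}| .
\]
So \eqref{eq:ell} holds with the continuous function $\sa=\frac12|\beta_{\rho_1}|^2$.

Suppose next that $b,\sigma,\alpha$ are constant. The functions $h$ and $h^\circ$ are convex, nonincreasing, and finite on a neighbourhood of $[0,\infty)$. Put $h_\infty=\hh(\eta)\ge-\kappa$, and let $\nu_\eta=\nu(1,-\eta)$ be the maximiser in $\hh(\eta)$. Then $h_\infty\le h^\circ\le h\le\kappa$ on $[0,\infty)$, and $h(r)\to h_\infty$ as $r\to\infty$.

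If $\nu_\eta=0$, the first-order condition shows that $0$ maximises $\ell$ on $C$. Both functions are then constant on $[0,\infty)$, and we take $\sa=0$.

If $\nu_\eta\ne0$, consider $\nu^\delta=\nu(1-\delta,-\eta)$, which tends to $\nu_\eta$ as $\delta\downarrow0$. Its optimality gives
\[
\ell(\nu^\delta)-\tfrac\eta2|\sigma^\top\nu^\delta|^2\ge h_\infty-\delta\,|b\cdot(\nu^\delta-\nu_\eta)|=h_\infty-o(\delta).
\]
Hence $h^\circ(r)\ge h_\infty+\eta\delta|\sigma^\top\nu_\eta|^2-o(\delta)$, and $h^\circ(r)>h_\infty$ for every $r\ge0$. A convex function that decreases to a limit it never attains has negative slopes, bounded away from zero on bounded intervals. So \eqref{eq:ell} holds for $\hh$ and for $\hh^\circ$, with a constant $\sa>0$.

\textit{Step 2. Linearising the default term.} Define
\[
\tilde U(x)=\max_w\big\{U_P(w)-\eta^{-1}e^{\eta(w-x)}\big\}.
\]
The maximiser is determined by $x=w-\eta^{-1}\log U_P'(w)$, which is a $C^1$ diffeomorphism of $\R$, and $\tilde U'(x)=U_P'(w)$. Thus $\tilde U\in C^2$. Its risk aversion at $x$ is $\hat r$, where $r$ is that of $U_P$ at $w$.

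Take $\phi$ from Lemma \ref{lem:pde} and set $\tilde V=\phi/G$ and $\rho=-\tilde V_{xx}/\tilde V_x$. Then
\begin{equation}\label{eq:tilde}
\tilde V_t+\tilde V_x\,\hh(t,\rho)+\lambda(\tilde U-\tilde V)=0 .
\end{equation}
Now define
\[
v(t,w)=\min_x\big\{\tilde V(t,x)+\eta^{-1}e^{\eta(w-x)}\big\}.
\]
The minimiser solves $w=x+\eta^{-1}\log\tilde V_x$. The right side has $x$-derivative $1-\rho/\eta\ge1-\rho_1/\eta>0$. By the envelope theorem, $v\in C^{1,2}$ and
\[
v_t=\tilde V_t,\qquad v_w=\tilde V_x=e^{\eta(w-x)},\qquad-\frac{v_{ww}}{v_w}=\frac{\eta\rho}{\eta-\rho}\in[\underline r,\bar r].
\]
Furthermore,
\[
\Psi(w,v_w)=\tilde U(x)+v_w/\eta,\qquad v=\tilde V(t,x)+v_w/\eta .
\]
So \eqref{eq:tilde} is exactly \eqref{eq:1d} for $v$. The transform $\tilde V\mapsto v$ is monotone, commutes with translations, and sends $\tilde U$ to $U_P$. It therefore turns \eqref{eq:phib} into \eqref{eq:bounds}. In case (i), $v=V$ by Theorem \ref{th:value}. In case (ii), we set $V^\circ=v$.

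\textit{Step 3. Verification.} Take a contract with finite utility, in $\Xi$ for (i) and in $\Xi^\circ$ for (ii). Put
\[
\mathsf V_t=v(t,w_t)\ind_{t<\tau}+U_P(w_\tau)\ind_{t\ge\tau},\qquad t<T .
\]
By It\^o's formula and \eqref{eq:1d}, $\mathsf V$ is a local martingale minus a nondecreasing process $L$. The density of $L$ is the gap between the supremum in the equation and its value at the controls used.

By \eqref{eq:bounds} and Lemma \ref{lem:UI}, $\mathsf V$ is bounded below by a uniformly integrable martingale, and $\mathsf V_t\to U_P(w_\bt)$ as $t\uparrow T$. Fatou's lemma gives
\[
\E U_P(w_\bt)+\E L_\bt\le v(0,w_0).
\]
In case (i), an optimal contract has utility $v(0,w_0)$ by Theorem \ref{th:value}, so $L=0$. Its controls thus maximise the Hamiltonian, which gives the stated formulas. In case (ii), we obtain $V_0^\circ\le V^\circ(0,w_0)$.

\textit{Step 4. The reverse inequality in (ii).} Fix $T'<T$ and $\delta\in(0,1)$, and let $w'=w-2\kappa(T-T')$. By compactness, there are finitely many pairs $(z,g)$ such that, for each $r\in[\underline r,\bar r]$, one of them is $\delta$-optimal in $h^\circ(r)$. The corresponding $(\nu,\gamma)$ are bounded uniformly in $\delta$, by \eqref{eq:struct}.

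Both $\log V^\circ_w$ and $\log U_P'$ are Lipschitz in $w$, so \eqref{eq:bounds} implies that $\log(V^\circ_w/U_P')$ is bounded. The maximiser $u$ in $\Psi(w,V_w^\circ)$ is therefore bounded, and it is continuous in $(t,w)$.

Take a time grid of $[0,T']$. On each cell, use the pair $(z,g)$ and the value $u$ determined by $(t,w'_t)$ at its left endpoint. After $T'$, use $(z,g,u)=(1,-\eta,0)$. This is a contract in $\Xi^\circ$.

Let $\mathsf V'$ be defined as in Step 3, with $w'$ in place of $w$. On $[0,T']$, the derivatives of $V^\circ$ are continuous with at most exponential growth, and the exponential moments of $w'$ are uniformly bounded. As the mesh tends to zero, It\^o's formula gives
\[
\E\mathsf V'_{T'}\ge V^\circ(0,w'_0)-K\delta-o(1),
\]
with $K$ independent of $\delta$. After $T'$, the process $w$ moves at the constant speed $h_\infty\ge-\kappa$. By \eqref{eq:bounds}, $U_P(w_\bt)\ge\mathsf V'_{T'}$. Let the mesh, then $\delta$, then $T-T'$ tend to zero. This gives $V_0^\circ\ge V^\circ(0,w_0)$.
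\end{proof}

\begin{remark}
We do not treat the case where $\varepsilon=0$ and $C$ is unbounded, in which the value can be infinite. We do not claim classical regularity for price-dependent coefficients, or that the supremum over $\Xi^\circ$ is attained.
\end{remark}

\section{Two explicit examples}\label{sec:ex}

\paragraph{The default payment matters.} Let $b,\sigma,\alpha$ be constant, let $\lambda$ be deterministic and continuous on $[0,T)$, and take $U_P(w)=-e^{-\varsigma w}/\varsigma$. Put $\rho=\eta\varsigma/(\eta+\varsigma)$ and $h_0=\hh(\rho)$. For $s>0$, define
\[
c_s(t)=-\frac1s\log\E\big[e^{-sh_0(\bt-t)}\,\big|\,\tau>t\big].
\]
This function solves $c_s'+h_0+\lambda(1-e^{sc_s})/s=0$. Substitution shows that
\[
V(t,w)=U_P\big(w+c_\rho(t)\big),\qquad U_t=-\frac{\varsigma}{\varsigma+\eta}\,c_\rho(t).
\]
This is the analogue, for a possibly exploding intensity, of the formulas in \cite{MV}.

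The solution of \eqref{eq:GM} is instead $U_P(w+c_\varsigma(t))$. By Jensen's inequality, $c_\varsigma(0)<c_\rho(0)$ whenever $h_0\ne0$ and $\bt$ is not constant. Equation \eqref{eq:GM} then strictly underestimates the investor's value.

\paragraph{Polynomial growth does not ensure uniqueness.} Take $C=\{0\}$, $\alpha=0$, $U_P(w)=w$ and $\lambda(t)=1/(T-t)$. For $\bar w\in\R$, let
\[
V^{\bar w}(w)=w\quad(w\ge\bar w),\qquad V^{\bar w}(w)=\bar w+\frac{e^{\eta(w-\bar w)}-1}\eta\quad(w<\bar w).
\]
This function is $C^1$ and piecewise $C^2$. It satisfies $V^{\bar w}_{ww}\le\eta V^{\bar w}_w$ and $\Psi(w,V_w^{\bar w})=V^{\bar w}$, so it is a viscosity solution of \eqref{HJB}. It has linear growth, and $GV^{\bar w}$ vanishes at $T$. Thus polynomial growth and the terminal condition $GV=0$, which are the conditions used in \cite{GM}, do not single out the value $V=w$. The functions $V^{\bar w}$ are excluded from $\mathcal V$ by the bound on the certainty equivalent.

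\appendix
\section{Proof of Lemma \ref{lem:pde}}

\textit{Step 1. Smooth data.} Put $L=-\log\tilde U'$. Assume for now the following:
\begin{itemize}
\item $\hh$ is smooth on $[0,T]\times\R$, and $\hh_\rho$ has bounded derivatives;
\item \eqref{eq:ell} holds on $\R$, with $\inf\sa>0$;
\item $L'$ takes values in $J$ and has bounded derivatives of all orders;
\item $f\ge0$ is smooth on $[0,T]$, and $G(t)=G(T)+\int_t^Tf\,ds$ with $G(T)>0$.
\end{itemize}
We look for $\phi_x=e^{-L-Q}$. With $\rho=L'+Q_x$, the $x$-derivative of \eqref{eq:phi} becomes
\[
Q_t-\partial_x[\hh(t,\rho)]+\rho\,\hh(t,\rho)-fe^Q=0,\qquad Q(T,\cdot)=-\log G(T).
\]
In reversed time this is a uniformly parabolic quasilinear equation in divergence form. It has smooth coefficients and at most quadratic growth in $Q_x$. Its zeroth-order term satisfies $Q\cdot fe^Q\ge-\sup f$. By the existence theorem for the Cauchy problem \cite[Theorem V.8.1]{LSU}, it has a bounded solution with bounded H\"older derivatives. Schauder estimates make this solution smooth, with bounded derivatives.

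Differentiating once more gives
\[
\rho_t-\hh_\rho\,\rho_{xx}+B\rho_x+fe^Q(L'-\rho)=0,\qquad\rho(T,\cdot)=L',
\]
with $B$ bounded. Since $L'\in J$, the maximum principle gives $\rho\in J$. We recover $\phi$ by integrating in $x$, and choose $\phi(t,0)$ so that \eqref{eq:phi} holds at $x=0$ and $\phi(T,\cdot)=G(T)\tilde U$.

\textit{Step 2. Bounds.} Along the line $x_s=x+\kappa(s-t)$, we have
\[
\frac d{ds}\phi(s,x_s)=(\kappa-\hh)\phi_x-f(s)\tilde U(x_s)\ge-f(s)\tilde U(x_T).
\]
Integration gives the upper bound in \eqref{eq:phib}. The line of slope $-\kappa$ gives the lower bound. Now apply \eqref{eq:phib} to $\phi(t,x+2\kappa T+1)-\phi(t,x)$. Since $\log\phi_x$ and $\log\tilde U'$ are $\rho_1$-Lipschitz, we obtain
\begin{equation}\label{eq:grad}
K^{-1}G\tilde U'\le\phi_x\le KG\tilde U',
\end{equation}
where $K$ depends only on $\kappa$, $T$ and $\rho_1$.

\textit{Step 3. Equicontinuity of $\psi=\phi_{xx}$.} Differentiating \eqref{eq:phi} twice gives
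\[
\psi_t+\partial_x(a^*\psi_x+b^*\psi)+f\tilde U''=0,\qquad a^*=-\hh_\rho(t,\rho),\quad b^*=\hh(t,\rho)+\rho a^* .
\]
We treat this as a linear equation, and let $P_{t,s}$ be its backward propagator. Its coefficients are bounded and smooth, and $\psi$ has at most exponential growth. Hence Duhamel's formula holds:
\begin{equation}\label{eq:duh}
\psi(t,\cdot)=G(T)P_{t,T}\tilde U''+\int_t^Tf(s)P_{t,s}\tilde U''\,ds .
\end{equation}
By \eqref{eq:ell},
\[
1\le a^*/\sa\le K_0,\qquad|b^*-\hh(t,\rho_0)|\le2K_0\rho_1\sa(t).
\]
Translate space by $\int_0^t\hh(s,\rho_0)ds$ and use $\int_0^t\sa\,ds$ as the new time. The homogeneous equation becomes a divergence-form equation on a time interval of length at most $T\sup\sa$. Its ellipticity constants and its drift bound do not depend on $\inf\sa$.

We use two classical facts about such equations, with constants depending only on these bounds. First, the fundamental solution has a Gaussian upper bound \cite{Ar}. So the operators $P_{t,s}$ are uniformly bounded for the norm
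\[
\|g\|=\sup_xe^{-(\rho_1+1)|x|}|g(x)| .
\]
Second, bounded solutions with Lipschitz data are uniformly H\"older continuous up to the initial time \cite[Theorem III.10.1]{LSU}.

Since $|\tilde U''|\le Ke^{\rho_1|x|}$, the function $\tilde U''$ is a $\|\cdot\|$-limit of compactly supported Lipschitz functions. The two facts show that the functions $P_{t,s}\tilde U''$ are equicontinuous in $x$ on compact sets. This remains true when $\tilde U''$ ranges over a $\|\cdot\|$-convergent sequence. The total weight in \eqref{eq:duh} is $G(t)$. So $\psi(t,\cdot)$ has a local modulus of continuity independent of $t$, $\inf\sa$ and $\sup f$.

\textit{Step 4. General data.} Extend $\hh$ constantly in time, and linearly outside $J$ with slope $-\sa(t)$. Mollify it in both variables and subtract $\rho/n$. Then \eqref{eq:ell} holds with the same $K_0$, and with $\sa$ replaced by its mollification plus $1/n$. The corresponding bounds $\kappa_n$ on $[0,T]\times J$ can be chosen to converge to $\kappa$.

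Mollify $L$ and keep the value $\tilde U(0)$. The resulting second derivatives converge to $\tilde U''$ in $\|\cdot\|$. Approximate $f$ by smooth nonnegative functions, in $L^1(0,T)$ and locally uniformly on $[0,T)$. Replace $G(T)$ by $G(T)+1/n$.

Let $\phi^n$ be the solutions from Step 1. By Step 2 and the equation, $\phi^n$, $\phi^n_x$, $\phi^n_{xx}$ and $\phi^n_t$ are locally bounded on $[0,T)\times\R$. A subsequence of $(\phi^n)$ therefore converges locally uniformly to a function $\phi$.

By Step 3, the first and second difference quotients in $x$ approximate $\phi^n_x$ and $\phi^n_{xx}$ locally uniformly, and uniformly in $n$. These derivatives therefore converge locally uniformly as well. By \eqref{eq:grad}, $\phi_x>0$ for $t<T$. The equation then gives locally uniform convergence of $\phi^n_t$. Thus $\phi\in C^{1,2}$, and it has all the stated properties. \qed

\end{document}
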